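# SHARP RETURN TIME CONDITIONS FOR EQUAL AVERAGE COST OPTIMA IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-Markov decision process with bounded lump costs and cost rates, whose transitions do not occur too quickly, is started in a state to which every policy returns. We ask which families of return time distributions guarantee that the time-average and ratio-average criteria have the same minimal value. Among families closed under countable mixtures, the answer is exactly the uniformly integrable ones. If the holding times are uniformly integrable, the answer is exactly the uniformly relatively stable ones, and these may have infinite means. In both cases a single policy is optimal for the two criteria. Thus some null recurrent problems are covered, whereas a uniform bound on the mean return time is not sufficient, even with two actions and holding times 1 and 2.

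## 1. INTRODUCTION

Consider a semi-Markov decision process with Borel state and action spaces, started in a fixed state 0. Action $a$ in state $x$ determines the joint distribution of the next state and of the holding time $\tau>0$. It also determines the cost $C(s\mid x,a)$ accumulated in the first $s\le\tau$ units of that time. Policies may randomize and may use the whole observed history.

Write $X_n,a_n,\tau_n$ for the $n$th state, action and holding time, and let $t_0=0$, $t_n=\tau_1+\dots+\tau_n$. The cost up to time $t$ is

$$Z(t)=\sum_{n\ge1}C\big((t-t_{n-1})^+\wedge\tau_n\mid X_n,a_n\big).$$

Let $T$ be the time of the first transition into 0, a transition from 0 to itself included.

<u>Condition 1</u>:

For some $\delta,\varepsilon>0$ we have $P\{\tau>\delta\mid x,a\}\ge\varepsilon$ for all $x,a$.

<u>Condition 2</u>:

$C(0\mid x,a)=0$, and for some $M<\infty$,

$$|C(s\mid x,a)-C(s'\mid x,a)|\le M(1+|s-s'|)\qquad\text{for all } s,s',x,a.$$

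Condition 2 allows a bounded charge for each decision together with a bounded cost rate. By a *model* we mean a process satisfying both conditions in which, under every policy, $T<\infty$ almost surely and each $t_n$ has a finite mean. The time-average and ratio-average criteria and their optimal values are

$$\phi^1_\pi=\limsup_{t\to\infty}\frac{E_\pi Z(t)}{t},\qquad \phi^2_\pi=\limsup_{n\to\infty}\frac{E_\pi Z(t_n)}{E_\pi t_n},\qquad v^i=\inf_\pi\phi^i_\pi .$$

Ross [6] introduced $\phi^2$ as a tractable substitute for $\phi^1$. He justified it by showing that the two agree for a stationary policy with $E_\pi T<\infty$, and he then minimized $\phi^2$ over all policies. His recurrence hypothesis concerns only the distribution of $T$. We ask exactly what must be known about the distributions of $T$ in order to conclude that $v^1=v^2$.

The distributions of $T$ under the various policies will be called the *cycle laws* of the model. A nonempty family $\mathcal G$ of distributions on $(0,\infty)$ is *admissible* if it is closed under countable mixtures and $\inf_{G\in\mathcal G}\bar G(\delta)>0$ for some $\delta>0$, where $\bar G=1-G$. The cycle laws of any model form an admissible family, since policies may randomize. Put

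$$m_G(t)=\int_0^t\bar G(u)\,du .$$

<u>Definition</u>:

The family $\mathcal G$ is *uniformly relatively stable* if

$$\eta(t)=\sup_{G\in\mathcal G}\frac{t\,\bar G(t)}{m_G(t)}\to0\qquad\text{as } t\to\infty .$$

For one distribution this is the classical condition of relative stability, which is equivalent to slow variation of $m_G$ (see [1], Section 8.8). It holds if the mean is finite, and also if, for example, $\bar G(t)\sim1/t$.

We shall prove the following for every admissible $\mathcal G$.

**(A)** $v^1=v^2$ in every model whose cycle laws lie in $\mathcal G$ if and only if $\mathcal G$ is uniformly integrable.

**(B)** $v^1=v^2$ in every model whose cycle laws lie in $\mathcal G$ and whose holding times are uniformly integrable over $(x,a)$ if and only if $\mathcal G$ is uniformly relatively stable.

Sufficiency is Theorem 1, and necessity is Theorems 2 and 3. Necessity means that no weaker hypothesis on the cycle laws will do. A particular model may have $v^1=v^2$ for some other reason, such as a constant holding time.

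The time-average criterion is studied in [2] and [8]. The closest earlier results known to us are those of Schäl [7] and Jaśkiewicz [4]. Schäl proved equality of the optimal values for countable state spaces under stability assumptions. Jaśkiewicz proved it for Borel spaces under a geometric drift condition and uniformly integrable holding times. These are sufficient conditions of positive recurrent type. Both papers also obtain an optimality equation, and [4] allows unbounded costs and needs no recurrent state, so they are not contained in what follows. The sufficiency in (A) is close to this work and to the Lyapunov function theory of [3]. What appears to be new is the null recurrent range of (B) and the two converses.

## 2. EQUALITY OF THE OPTIMAL VALUES

Let $\mathcal F_n$ be the history up to and including the observation of $X_{n+1}$. Call a random time $\rho\ge0$ a *horizon* if $\{t_n<\rho\}\in\mathcal F_n$ for all $n\ge0$. Constants, $T$, the $t_n$, and minima of these are horizons. Condition 1 gives $t_n\to\infty$ almost surely and $E_\pi t_n\ge\varepsilon\delta n$.

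Let $0=S_0<S_1<\cdots$ be the times of entry into 0, and let $L_j=S_{j+1}-S_j$. Given the history at $S_j$, the subsequent process is the original one under some continuation policy $\pi_j$. For a horizon $\rho$, that history determines whether $S_j<\rho$.

<u>Lemma 1</u>:

There is a constant $B$ such that, for all policies and all horizons $\rho\le\rho'$ with $E\rho'<\infty$,

$$E|Z(\rho')-Z(\rho)|\le B\big[P\{\rho<\rho'\}+E(\rho'-\rho)\big].$$

<u>Proof</u>:

Let $I_n$ be the indicator of $\{\rho\le t_n<\rho'\}$. By Condition 2,

$$|Z(\rho')-Z(\rho)|\le M\Big(\rho'-\rho+1_{\{\rho<\rho'\}}+\sum_n I_n\Big).$$

Since $I_n$ is $\mathcal F_n$-measurable, Condition 1 gives

$$\varepsilon\delta\,E\sum_nI_n\le E\sum_nI_n(\tau_{n+1}\wedge\delta)\le E(\rho'-\rho)+\delta P\{\rho<\rho'\}.$$

Q.E.D.

As $ET$ may be infinite, we work with truncated cycles. For $t\ge\delta$ define

$$g_\pi(t)=\frac{E_\pi Z(T\wedge t)}{E_\pi(T\wedge t)},\qquad g(t)=\inf_\pi g_\pi(t).$$

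The denominator is at least $\varepsilon\delta$. Lemma 1 therefore gives

$$E_\pi|Z(T\wedge t)|\le B_1E_\pi(T\wedge t),\qquad B_1=B\big(1+1/(\varepsilon\delta)\big),\tag{1}$$

so that $|g_\pi|\le B_1$ and $|g|\le B_1$.

<u>Lemma 2</u>:

If the cycle laws are uniformly relatively stable, then for every $K>1$,

$$\sup_\pi\ \sup_{t\le u\le Kt}|g_\pi(u)-g_\pi(t)|\to0\qquad\text{as } t\to\infty .$$

The same consequently holds for $g$.

<u>Proof</u>:

Let $G$ be the cycle law of $\pi$, and let $t\ge\max(1,\delta)$. In passing from $t$ to $u$, the denominator of $g_\pi$ increases by at most $Kt\bar G(t)\le K\eta(t)m_G(t)$. By Lemma 1 the numerator changes by at most $B(1+Kt)\bar G(t)\le B(K+1)\eta(t)m_G(t)$. Hence

$$|g_\pi(u)-g_\pi(t)|\le(B+B_1)(K+1)\eta(t).$$

Q.E.D.

For $k\ge1$ choose a policy $\pi^k$ with $g_{\pi^k}(k\delta)\le g(k\delta)+1/k$. Let $\pi^*$ be the policy which runs $\pi^k$ afresh in every cycle that begins during $[(k-1)\delta,k\delta)$.

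<u>Lemma 3</u>:

Suppose that the cycle laws are uniformly relatively stable. Then as $t\to\infty$, uniformly over policies $\pi$ and horizons $0<\rho\le t$,

$$E_\pi[Z(\rho)-g(t)\rho]\ge-o(t),\qquad E_{\pi^*}[Z(\rho)-g(t)\rho]=o(t).$$

<u>Proof</u>:

We prolong $\rho$ to the end of the current truncated cycle, by setting

$$\rho'=\sum_{j:\,S_j<\rho}(L_j\wedge t).$$

Only the last term can be truncated, so $\rho\le\rho'\le2t$. Also $\rho'$ is a horizon: if $S$ is the last entry into 0 at or before $t_n$, then $t_n<\rho'$ if and only if $S<\rho$ and $t_n<S+t$.

Fix $0<\theta<1$. Every cycle law satisfies $t\bar G(\theta t)\le\theta^{-1}\eta(\theta t)m_G(t)$. Conditioning at the start of each cycle, we obtain

$$E(\rho'-\rho)\le\theta t+tE\sum_{S_j<\rho}1_{\{L_j>\theta t\}}\le\theta t+\theta^{-1}\eta(\theta t)E\rho' .$$

Since $\rho'\le2t$ and $\theta$ is arbitrary,

$$E(\rho'-\rho)=o(t)\quad\text{uniformly in }\pi\text{ and }\rho.\tag{2}$$

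(This is a controlled version of the classical overshoot property of relatively stable renewal processes [1].)

By (2) and Lemma 1 we may replace $\rho$ by $\rho'$ in the assertions. Splitting the cost into cycles and conditioning again,

$$E[Z(\rho')-g(t)\rho']=E\sum_{S_j<\rho}\big(g_{\pi_j}(t)-g(t)\big)(L_j\wedge t).\tag{3}$$

The interchange of sum and expectation is justified by (1) and $\rho'\le2t$. The terms of (3) are nonnegative, which proves the first assertion.

Under $\pi^*$, Lemma 2 shows that $g_{\pi_j}(t)-g(t)\to0$ uniformly over the cycles with $\theta t\le S_j<t$. These cycles contribute $o(t)$ to (3). By (2), applied to the horizon $\theta t$, the cycles with $S_j<\theta t$ contribute at most $2B_1(\theta t+o(t))$. Letting $\theta\to0$ proves the second assertion.

Q.E.D.

<u>Theorem 1</u>:

Suppose that in a given model either

(a) the cycle laws are uniformly integrable, or

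(b) the holding times are uniformly integrable and the cycle laws are uniformly relatively stable.

Then

$$v^1=v^2=\phi^1_{\pi^*}=\phi^2_{\pi^*}=\limsup_{t\to\infty}\ \inf_\pi\frac{E_\pi Z(T\wedge t)}{E_\pi(T\wedge t)} .$$

Moreover, $\phi^1_\pi=\phi^2_\pi=\limsup_t g_\pi(t)$ for every stationary $\pi$. In particular, a stationary policy that is optimal for one criterion is optimal for the other.

<u>Proof</u>:

Under (a), $t\bar G(t)\to0$ uniformly, while $m_G(t)\ge\varepsilon\delta$ for $t\ge\delta$. So the cycle laws are uniformly relatively stable in both cases. Lemma 3 with $\rho=t$ yields

$$\phi^1_\pi\ge\limsup_t g(t)=\phi^1_{\pi^*}\qquad\text{for all }\pi .$$

For the second criterion, fix $K>1$. The variable $(t_n-Kn)^+$ is at most $\sum_{i\le n}(\tau_i-K)^+$. Since $t_n\le S_n$, it is also at most $\sum_{j<n}(L_j-K)^+$. Under either hypothesis, therefore,

$$E_\pi(t_n-Kn)^+\le n\beta(K),\qquad\text{where }\beta(K)\to0\text{ as }K\to\infty .$$

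Take $\rho=t_n\wedge Kn$. By Lemma 1,

$$\Big|E_\pi[Z(t_n)-g(n)t_n]-E_\pi[Z(\rho)-g(Kn)\rho]\Big|\le B+(B+B_1)n\beta(K)+Kn|g(Kn)-g(n)| .$$

The last term is $o(n)$ by Lemma 2. Apply Lemma 3 with $t=Kn$, divide by $E_\pi t_n\ge\varepsilon\delta n$, and let first $n$ and then $K$ tend to infinity. We find that

$$\frac{E_\pi Z(t_n)}{E_\pi t_n}-g(n)$$

has a nonnegative lower limit for every $\pi$, and tends to 0 for $\pi^*$. By Lemma 2, $g$ has the same upper limit along the integers as along the reals. This proves the first statement.

A stationary policy is its own continuation at each $S_j$. The whole argument may thus be repeated with that policy as the only one allowed, and this gives the second statement.

Q.E.D.

<u>Remarks</u>:

The statement about a stationary policy uses the hypothesis only for the cycle law of that policy. When $E_\pi T<\infty$, it reduces to the formula $E_\pi Z(T)/E_\pi T$ of [6].

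It cannot be extended to all policies. Take one state and two actions, with (holding time, cost) equal to $(1,0)$ and $(2,2)$. Choosing between them once and for all with a fair coin gives $\phi^1=1/2$ and $\phi^2=2/3$.

## 3. NECESSITY OF THE CONDITIONS

Fix an admissible family $\mathcal G$. Choose the unit of time so that, for some $\varepsilon>0$, $\bar G(2)\ge\varepsilon$ for all $G\in\mathcal G$. Note that if all members of $\mathcal G$ have finite means, then these means have a finite upper bound $\bar m$. Otherwise some countable mixture would have an infinite mean.

Both converses use one construction. For each action $k$ in a countable set we specify

- a law $G_k\in\mathcal G$, for which we write $m_k=m_{G_k}$;
- a measurable function $r_k:[0,\infty)\to[-1,1]$;
- two sequences $u_k^+(n)$ and $u_k^-(n)$, with $u^\pm_k(1)=1$ and $u^\pm_k(n+1)\ge u^\pm_k(n)+1$.

When action $k$ is taken in state 0, a length $L$ is drawn from $G_k$, together with an independent fair sign $\sigma$. Measure time from the start of the cycle. At each time $u^\sigma_k(n)\le L-1$ there is a transition into the state $(k,\sigma,n)$, where actions have no effect. At time $L$ the process returns to 0. The cost rate at time $u$ is $r_k(u)$ before the first transition of the cycle, and $r_k(u)+\sigma$ after it.

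On entry into $(k,\sigma,n)$, the conditional law of $L$ given the observed history is $G_k$ conditioned on $L\ge u^\sigma_k(n)+1$. So this is a semi-Markov decision process with countably many states. Each holding time is at least 1 with probability at least $\varepsilon$, and the cost rates are bounded by 2. Hence Conditions 1 and 2 hold. The cycle laws are mixtures of the $G_k$, and so belong to $\mathcal G$.

Let $k_j$ be the action of cycle $j$, and put

$$\chi_k(u)=\int_0^ur_k(z)\bar G_k(z)\,dz .$$

The sign contributes nothing to the expected cost up to a fixed time, so

$$E_\pi Z(t)=E_\pi\sum_{S_j<t}\chi_{k_j}(t-S_j).\tag{4}$$

It does contribute when transitions are counted. Let $e(u)=u$ if $L\ge u+1$, and $e(u)=L$ otherwise. The first $l$ transitions of a cycle (or the whole cycle, if it has fewer) take time $e(u^\sigma_k(l))$. The function $e$ is nondecreasing, with $e(u)\le L\wedge(u+1)$ and $0\le e(u)-L\wedge u\le1_{\{L>u\}}$. Thus its mean $\mu_k(u)$ under action $k$ is nondecreasing and satisfies

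$$m_k(u)\le\mu_k(u)\le m_k(u+1).$$

Writing $u^\pm=u_k^\pm(l)\ge l$, the expected duration and cost of these transitions are

$$d_k(l)=\tfrac12\big[\mu_k(u^+)+\mu_k(u^-)\big],$$

$$\psi_k(l)=\tfrac12\big[\mu_k(u^+)-\mu_k(u^-)\big]+\tfrac12\big[\chi_k(u^+)+\chi_k(u^-)\big]+R_k(l),\tag{5}$$

where $|R_k(l)|\le\bar G_k(l)$, and $R_k=0$ if $r_k=0$. Defining $N_j$ by $t_{N_j}=S_j$, we have

$$E_\pi Z(t_n)=E_\pi\sum_{N_j<n}\psi_{k_j}(n-N_j),\qquad E_\pi t_n=E_\pi\sum_{N_j<n}d_{k_j}(n-N_j).\tag{6}$$

<u>Lemma 4</u>:

Take $u_k^-(l)=l$ and $u_k^+(l)=2l-1$, so that all holding times are at most 3. Suppose that every $\chi_k$ is nonnegative. Suppose also that for some $c>0$ there are arbitrarily large $s$ such that

$$s\bar G_k(s)+\chi_k(s)\ge c\,m_k(s)\qquad\text{for all }k.\tag{7}$$

Then $v^2\ge c\varepsilon/120$.

<u>Proof</u>:

Let $s$ satisfy (7), let $n=\lfloor s/2\rfloor$, and assume that $s$ is so large that $n/2-2\ge s/5$. For $1\le l\le n$ we have

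$$d_k(l)\le m_k(2l)\le\min\{2l,m_k(s)\},\qquad \bar G_k(l)\le m_k(l)/l\le d_k(l)/l .$$

In particular, (5) gives $\psi_k(l)\ge-d_k(l)/l$.

Now let $n/2\le l\le n$ and $u=2l-1\le s$. Then

$$\mu_k(u)-\mu_k(l)\ge m_k(u)-m_k(l+1)\ge(l-2)\bar G_k(u)\ge s\bar G_k(u)/5 .$$

Also $\chi_k(u)\ge\chi_k(s)-s\bar G_k(u)$, because $|r_k|\le1$. Hence

$$\psi_k(l)+\frac{d_k(l)}{l}\ge\frac{2s\bar G_k(u)+\chi_k(u)}{20}\ge\frac{s\bar G_k(s)+\chi_k(s)}{20}\ge\frac{c}{20}\,d_k(l).$$

We insert these bounds in (6). The cycles with $N_j\le n/2$ contain the first $\lfloor n/2\rfloor+1$ transitions, whose expected duration is at least $\varepsilon n/2$. For the error terms, separate the cycles with $n-N_j\le\sqrt n$, of which there are at most $\sqrt n$. This gives

$$E_\pi\sum_{N_j<n}\frac{d_{k_j}(n-N_j)}{n-N_j}\le2\sqrt n+\frac{E_\pi t_n}{\sqrt n}\le5\sqrt n .$$

Therefore $E_\pi Z(t_n)\ge c\varepsilon n/40-5\sqrt n$ for every $\pi$, while $E_\pi t_n\le3n$.

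Q.E.D.

If some member of $\mathcal G$ is not relatively stable, Lemma 4 applies with that law alone. The difficult case is the one in which only uniformity fails, for a controller might then avoid each law during the period in which its long cycles matter. To prevent this we give each action an interval of time scales on which its expected cost is zero, and make it costly outside that interval. The intervals will overlap widely. Each will nevertheless contain a scale $s_k$ that belongs to no other interval, and at which the cycles of its own action are long.

<u>Lemma 5</u>:

Suppose that every member of $\mathcal G$ is relatively stable, but $\mathcal G$ is not uniformly relatively stable. Then there are constants $0<c\le1$ and $D$, laws $G_k\in\mathcal G$, and positive numbers

$$s_{k-1}<p_k<s_k<q_k<s_{k+1}$$

such that, for all $k\ge1$,

(i) $s_k\bar G_k(s_k)\ge c\,m_k(s_k)$;

(ii) $m_k(p_k)\ge(1+c)m_k(s_{k-1})$ and $m_k(s_{k+1})\ge(1+c)m_k(q_k)$;

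(iii) $q_k\ge4^kp_{k+1}$ and $m_k(q_k)\le D\,m_k(p_{k+1})$.

<u>Proof</u>:

For some $0<\gamma\le1$ there are pairs $(H,y)$, with $H\in\mathcal G$ and $y$ arbitrarily large, such that

$$y\bar H(y)\ge\gamma\,m_H(y).\tag{8}$$

<u>Case i</u>: All means are finite, and hence at most $\bar m$.

Choose pairs $(H_k,y_k)$, $k\ge0$, satisfying (8), with $y_0\ge2$ and $y_{k+1}\ge4^{k+1}y_k$. Put

$$G_k=\tfrac13(H_{k-1}+H_k+H_{k+1}),\qquad s_k=y_k/2,\qquad p_k=y_{k-1},\qquad q_k=y_{k+1}/4 .$$

Since $m_G(2)\ge2\varepsilon$ on $\mathcal G$, we have $y_i\bar G_k(y_i)\ge2\gamma\varepsilon/3$ for $i=k-1,k,k+1$. It follows that each of

$$s_k\bar G_k(s_k),\qquad m_k(p_k)-m_k(s_{k-1}),\qquad m_k(s_{k+1})-m_k(q_k)$$

is at least $\gamma\varepsilon/6$. Thus (i)–(iii) hold with $c=\gamma\varepsilon/(6\bar m)$ and $D=\bar m/(2\varepsilon)$.

<u>Case ii</u>: Some $G_0\in\mathcal G$ has an infinite mean.

Put $s_0=2$. Suppose that $s_{k-1}$ and a law $G_{k-1}$ of infinite mean have been chosen, and write $m=m_{k-1}$. For $y>0$ define $p<q<y$ by

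$$m(p)=\tfrac13m(y),\qquad m(q)=\tfrac23m(y).$$

Then $m(p)=m(q)-m(p)\le q\bar G_{k-1}(p)$. As $y\to\infty$ we have $p\to\infty$, so the relative stability of $G_{k-1}$ implies that $q/p\to\infty$. We may therefore choose $(H,y)$ satisfying (8) with

$$q\ge4^{k-1}p,\qquad m(s_{k-1})\le\tfrac16m(y).$$

Set $s_k=y$, $p_k=p$ and $q_{k-1}=q$. Let $G_k=\lambda H+(1-\lambda)G_{k-1}$, where $\lambda\in(0,1)$ is determined by $\lambda m_H(y)=(1-\lambda)m(y)$. Each side of this equation equals $\frac12m_k(s_k)$, and $G_k$ again has an infinite mean. We obtain

$$s_k\bar G_k(s_k)\ge\tfrac\gamma2m_k(s_k),\qquad m_k(p_k)-m_k(s_{k-1})\ge\tfrac16(1-\lambda)m(y)=\tfrac1{12}m_k(s_k).$$

By construction, $m_{k-1}(s_k)=\frac32m_{k-1}(q_{k-1})$ and $m_{k-1}(q_{k-1})=2m_{k-1}(p_k)$. The induction thus gives (i)–(iii) with $c=\min(\gamma/2,1/12)$ and $D=2$.

Q.E.D.

<u>Theorem 2</u>:

If an admissible family $\mathcal G$ is not uniformly relatively stable, then there is a model with countable state and action spaces, bounded holding times, and all cycle laws in $\mathcal G$, for which $v^1=0<v^2$.

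<u>Proof</u>:

We use the sequences $u^\pm$ of Lemma 4. If some $G\in\mathcal G$ is not relatively stable, take a single action with this law and with $r=0$. Then $v^1=0$ by (4), and $v^2>0$ by Lemma 4.

Otherwise take the laws of Lemma 5. Let $h_k(z)$ be the distance from $z$ to the set $\{0\}\cup[m_k(p_k),m_k(q_k)]$, and let $r_k(u)$ be the right derivative of $h_k$ at $m_k(u)$. Then $|r_k|\le1$ and

$$\chi_k(u)=h_k(m_k(u))\ge0 .$$

For $i\ne k$, property (ii) gives $\chi_k(s_i)\ge\frac c2m_k(s_i)$. For $i=k$ we have property (i). So (7) holds at every $s_i$, $i\ge1$, with the constant $c/2$. Since $s_{k+1}>q_k\ge4^kp_{k+1}>4^ks_k$, the $s_i$ tend to infinity, and Lemma 4 gives $v^2>0$.

By (4), $v^1\ge0$. To attain 0, put $w_0=0$ and $w_k=2^kp_{k+1}$ for $k\ge1$, so that $w_k\le2^{-k}q_k$. Let $\pi$ use action $k$ in the cycles that begin during $[w_{k-1},w_k)$. We estimate (4) by means of

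$$\chi_k(u)\le m_k(u)1_{\{u<p_k\}}+\big(m_k(u)-m_k(q_k)\big)^+.\tag{9}$$

Let $w_{i-1}\le t<w_i$, where $i\ge2$. The first term of (9) arises only for cycles that begin in $(t-p_i,t)$. Its contribution is at most the expected time these cycles occupy before $t$, and hence at most $p_i\le2^{1-i}t$.

For the second term, let $\nu_k$ be the expected total number of cycles that use action $k$. Their lengths, each truncated at $w_k$, sum to at most $2w_k$. Thus $\nu_km_k(w_k)\le2w_k$, and by (iii),

$$\nu_k\bar G_k(q_k)\le\nu_k\frac{m_k(q_k)}{q_k}\le\frac{2Dw_k}{q_k}\le2D\,2^{-k}.$$

We now have

$$\frac{E_\pi Z(t)}t\le2^{1-i}+\sum_k\nu_k\frac{\big(m_k(t)-m_k(q_k)\big)^+}{t}.$$

The $k$th term of the series is at most $\nu_k\bar G_k(q_k)$, and it tends to 0 because $m_k(t)=o(t)$. By dominated convergence, $\phi^1_\pi=0$.

Q.E.D.

<u>Theorem 3</u>:

If an admissible family $\mathcal G$ is not uniformly integrable, then there is a model with countable state and action spaces and all cycle laws in $\mathcal G$, for which $\phi^1_\pi=0$ for every $\pi$ but $v^2\ne0$.

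<u>Proof</u>:

We take $r_k=0$, so that $\phi^1_\pi=0$ by (4).

<u>Case i</u>: Some $G\in\mathcal G$ has an infinite mean.

Use a single action with this law. Let $u^-(l)=l$, and let $u^+(l)$ grow so fast that $m_G(u^+(l))\ge3m_G(l+1)$ for $l\ge2$. Each of the first $n$ holding times is at most $u^+(n)+1$, so $Et_n<\infty$.

By (5), $\psi(l)\ge d(l)/2$ for $l\ge2$, while $\psi(1)=0$ and $d(1)\le2$. Now (6) gives $EZ(t_n)\ge\frac12Et_n-1$, and so $v^2\ge\frac12$.

<u>Case ii</u>: All means are at most $\bar m$.

Here $E_\pi t_n\le E_\pi S_n\le n\bar m$. As $\mathcal G$ is not uniformly integrable, there are $c>0$, laws $G_k\in\mathcal G$ and numbers $y_k$ such that $m_k(y_k)\ge m_k(k+1)+2c$ for all $k\ge1$. Let $u^+_k(l)=l$, and let $u^-_k(l)=y_k+l$ for $l\ge2$. By (5), $\psi_k(l)\le0$ for all $l$, and $\psi_k(l)\le-c$ for $2\le l\le k$.

Let $\pi$ choose $k_j=(N_j+1)^2$, and let $J$ be the number of cycles with $N_j<n$. All but at most $\sqrt n+2$ of these satisfy $2\le n-N_j\le k_j$. Also $E_\pi t_n\le\bar mE_\pi J$ by (6). Hence

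$$E_\pi Z(t_n)\le-c\,\big(E_\pi t_n/\bar m-\sqrt n-2\big).$$

Since $E_\pi t_n\ge\varepsilon n$, it follows that $v^2\le-c/\bar m$.

Q.E.D.

## 4. TWO EXAMPLES

<u>Example 1</u>:

A transmitter in state 0 spends one unit of time fetching a message, which is short or long with equal probabilities. It then tries repeatedly to send the message, and returns to 0 when it succeeds. An attempt takes one unit for a short message and $\kappa>1$ units for a long one. Before each attempt a power level is chosen, which affects the cost and the chance of success. Costs are bounded. At every power level, the $i$th attempt succeeds with probability at least $\theta/(i+1)$.

First let $\theta=1$. If $Y$ is the number of attempts, then $(i+1)P_\pi\{Y>i\}$ is nonincreasing in $i$ under every policy. Also $Y\le T\le\kappa(Y+1)$. With $n=\lfloor t/\kappa\rfloor\ge2$,

$$E_\pi(T\wedge t)\ge\sum_{i=0}^{n-1}P_\pi\{Y>i\}\ge nP_\pi\{Y>n-1\}\log n\ge nP_\pi\{T>t\}\log n .$$

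So $\eta(t)=O(1/\log t)$, and Theorem 1 applies. Yet $E_\pi T$ may be infinite for every policy.

The constant $\theta=1$ cannot be lowered. Let there be one power level, with success probability exactly $\theta/(i+1)$, where $0<\theta\le1$. Charge at unit rate while a long message is being sent, and nothing otherwise. The embedded chain is null recurrent and symmetric in the two types of message. The expected number of attempts of each type among the first $n$ transitions is therefore asymptotic to $n/2$, and

$$\phi^2=\frac{\kappa}{1+\kappa}.$$

On the other hand, $P\{Y>i\}$ is asymptotic to a multiple of $i^{-\theta}$. The Laplace transforms of the expected times spent on the two types thus have the ratio

$$\frac{1-Ee^{-\alpha\kappa Y}}{1-Ee^{-\alpha Y}}\to\kappa^\theta\qquad\text{as }\alpha\to0,$$

and the time spent in state 0 is negligible. Karamata's Tauberian theorem [1] gives

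$$\phi^1=\frac{\kappa^\theta}{1+\kappa^\theta},$$

which is smaller than $\phi^2$ for every $\theta<1$. This last calculation is of the kind familiar from Lamperti's occupation time theorem [5].

<u>Example 2</u>:

The laws on $[1,\infty)$ with mean at most 2 form an admissible family that is not uniformly relatively stable. So, by Theorem 2, bounded mean return times do not imply $v^1=v^2$. We show directly that this failure can occur with only two actions.

There are levels $0,1,2,\dots$, level 0 being state 0. At level $i$ each action takes one unit of time and costs nothing. *Waiting* leads to level $i+1$ or to 0, with equal probabilities. *Committing* draws a fair sign $\sigma$ and starts a job that lasts $2^{i+1}$ units at cost rate $\sigma$, after which the process returns to 0. The job proceeds by transitions of length 1 if $\sigma=+1$, and of length 2 if $\sigma=-1$.

If $c_i$ is the probability that the first cycle contains a commitment at level $i$, then $\sum_i2^ic_i\le1$. The expected time spent on the levels in a cycle is at most 2. Hence $E_\pi T\le4$ for every policy. By symmetry $\phi^1_\pi=0$ for every policy, and by the first remark after Theorem 1, $\phi^2_\pi=0$ for every stationary policy.

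Now consider the following policy $\pi$. In a cycle that begins after $s$ transitions, where $2^k\le s<2^{k+1}$, it waits below level $k$ and commits if it reaches level $k$. (Take $k=0$ when $s=0$.) With $q=(n-s-k-1)^+$, the expected cost of such a cycle up to transition $n$ is

$$2^{-k-1}\big[\min(q,2^{k+1})-\min(2q,2^{k+1})\big]\le0 .$$

If $n$ is large and $2n/3\le s\le3n/4$, then $n/5\le q\le2^k\le3n/4$, and this cost is at most $-2/15$.

It remains to count these cycles. Given the past, a cycle with $n/5\le s\le n$ reaches a commitment with probability at most $10/n$. So with probability at least $(1-10/n)^n$ none of them does. The earlier cycles all end by transition $3n/5+O(\log n)$. For large $n$, each transition numbered between $2n/3$ and $3n/4$ is therefore a waiting step with probability at least $(1-10/n)^n$. A waiting step starts a new cycle with probability $1/2$. Consequently,

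$$E_\pi Z(t_n)\le-\frac1{15}\Big(\frac n{12}-1\Big)\Big(1-\frac{10}n\Big)^n .$$

As $t_n\le2n$, we conclude that $v^2<0=v^1$, although the two criteria agree on every stationary policy.

## REFERENCES

[1] Bingham, N. H., C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, (1987).

[2] Feinberg, E. A., "Constrained Semi-Markov Decision Processes with Average Rewards," Math. Methods Oper. Res., Vol. 39, pp. 257-288, (1994).

[3] Hordijk, A., *Dynamic Programming and Markov Potential Theory*, Mathematical Centre Tracts 51, Amsterdam, (1974).

[4] Jaśkiewicz, A., "On the Equivalence of Two Expected Average Cost Criteria for Semi-Markov Control Processes," Math. Oper. Res., Vol. 29, pp. 326-338, (2004); with corrigendum in arXiv:1309.4928.

[5] Lamperti, J., "An Occupation Time Theorem for a Class of Stochastic Processes," Trans. Amer. Math. Soc., Vol. 88, pp. 380-387, (1958).

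[6] Ross, S. M., "Average Cost Semi-Markov Decision Processes," ORC 69-27, Operations Research Center, University of California, Berkeley, (1969).

[7] Schäl, M., "On the Second Optimality Equation for Semi-Markov Decision Models," Math. Oper. Res., Vol. 17, pp. 470-486, (1992).

[8] Yushkevich, A. A., "On Semi-Markov Controlled Models with an Average Reward Criterion," Theory Probab. Appl., Vol. 26, pp. 796-803, (1981).
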